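# A short proof of high-dimensional consistency for joint-IDA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint-IDA estimators of Nandy, Maathuis and Richardson predict the effect of several simultaneous interventions from observational data. We give a short proof that both versions, RRC and MCD, are consistent in sparse high-dimensional Gaussian models. Probability is used once, to show that all small blocks of the sample covariance matrix have small relative error. The rest is deterministic and rests on two elementary inequalities, one for a $2\times2$ matrix and one for a single Cholesky modification. The same argument covers any fixed number of interventions, gives a rate, and replaces the eigenvalue assumption for MCD by a weaker assumption on variances.

## 1. Introduction

Observational data from a Gaussian linear structural equation model (SEM) generally determine its directed acyclic graph (DAG) only up to Markov equivalence. A causal effect is then determined only up to a finite list of candidates. The IDA method [9] estimates this list for a single intervention, and Nandy, Maathuis and Richardson [11] extended it to joint interventions, such as double gene knockouts. Their procedure (1) estimates the equivalence class with the PC algorithm, (2) reads off the possible parent sets of the intervention nodes, and (3) turns each choice of parent sets into an estimate. Step (3) uses either recursive regressions (RRC) or modified Cholesky decompositions (MCD). Their main result is that, for double interventions, both versions are uniformly consistent in sparse high-dimensional settings [11, Theorems 6.1 and 6.2].

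In this paper, we reprove both theorems under their original assumptions, together with the identities that make RRC and MCD correct.

The idea is to measure the error of a covariance matrix multiplicatively. This error does not grow when we invert a matrix or pass to a principal submatrix, whatever the dimension. Partial correlations and adjusted regression coefficients are read off from a $2\times2$ matrix obtained by these two operations, so one inequality handles both the PC algorithm and RRC. On the scale of precision matrices, a step of MCD is a signed sum of four matrices obtained by the same operations. One application of the Cauchy–Schwarz inequality shows that this sum involves little cancellation, and this handles MCD.

The analysis in [11] builds on the consistency theorem for the PC algorithm [5], whose proof uses the exact distribution of sample partial correlations. It treats the two estimators separately, and its authors describe the treatment of MCD as nonstandard. (Their proofs are in a supplement that we have not consulted; our comparisons are with the main text.) Here the consistency of the PC algorithm is derived in a few lines, and we need no tail bounds for individual correlations, regression coefficients or Cholesky factors. Chakrabortty, Nandy and Li [2] later analysed IDA-type estimators with sub-Gaussian errors through uniform regression bounds. They assume two-sided eigenvalue bounds on all small covariance blocks, which [11] does not.

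Our tools have precedents. Deterministic regression bounds in terms of relative covariance error, uniform over submodels, appear in Kuchibhotla et al. [7]. The stability of Schur complements under such error is used by Kelner et al. [6, Section 5]. The fact that an intervention changes a precision matrix by rank at most two is used by Squires et al. [13], and differences of zero-padded inverses are classical for decomposable models [8]. Our contribution is the stability bound for an MCD step (Lemma 3.2) and the reduction of the whole theorem to one event.

All proofs are collected in the Appendix. They use three standard results, stated below as (F1)–(F3).

## 2. Preliminaries

### 2.1. Graphs

Let $\mathcal G$ be a DAG on $\{1,\dots,p\}$, and let $P_i=P_i(\mathcal G)$ be the parent set of $i$. The DAGs with the same d-separations as $\mathcal G$ form its Markov equivalence class $[\mathcal G]$. They share one skeleton. The CPDAG $\mathcal C$ is this skeleton with an edge directed whenever all members of $[\mathcal G]$ agree on its direction. A distribution is *faithful* to $\mathcal G$ if its conditional independences are exactly the d-separations of $\mathcal G$. We use two combinatorial facts.

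**(F1)** Suppose that a distribution is faithful to a DAG of maximum degree $q$. If its conditional independence queries are answered correctly, the PC algorithm returns $\mathcal C$ and never conditions on more than $q$ variables ([12, Theorem 5.1], [10], [5, Proposition 1]). The same holds for the order-independent versions [3].

**(F2)** The members of $[\mathcal G]$ are obtained by orienting the connected components of the undirected part of $\mathcal C$ independently of each other, each without a directed cycle or a v-structure [1, 10].

### 2.2. Linear SEMs and joint effects

A linear SEM on $\mathcal G$ is a system $X=B^TX+\epsilon$, where $B_{ij}=0$ unless $i\to j$. The errors are independent and centered, with variances $0<\sigma_i^2<\infty$. Let $\Sigma=\operatorname{Cov}(X)$, let $e_j$ be the $j$th unit vector, and put $r_j=e_j-Be_j$. Since $r_j^TX=\epsilon_j$,

$$
\Sigma^{-1}=\sum_{j=1}^p r_jr_j^T/\sigma_j^2 . \tag{1}
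$$

Solving the system gives $X_l=\sum_i\theta_{il}\epsilon_i$. Here $\theta_{ll}=1$, and the *total effect* $\theta_{il}$ is the sum, over directed paths from $i$ to $l$, of the products of the edge weights [14].

To *cut* the model at a set $K$ is to delete all edges into $K$, keeping the errors. Write $\Sigma^K$ for the covariance matrix of the cut model. For $i\in K$ and $l\notin K$, the *joint effect* is

$$
\theta^K_{il}=\frac{\partial}{\partial x_i}\,\mathrm E[X_l\mid do(X_K=x_K)].
$$

The intervention replaces $\epsilon_K$ by $x_K$ in the cut model. Hence $\theta^K_{il}$ is the total effect in that model, that is, the sum over directed paths from $i$ to $l$ that avoid $K\setminus i$. In the cut model $X_i=\epsilon_i$, so

$$
\Sigma^K_{ii}=\sigma_i^2,\qquad \theta^K_{il}=\Sigma^K_{il}/\Sigma^K_{ii}. \tag{2}
$$

### 2.3. Covariate adjustment and relative error

For a positive definite matrix $A$, let $A_P$ be the principal submatrix indexed by $P$. For $i,l\notin P$ define

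$$
A_{il|P}=A_{il}-A_{iP}A_P^{-1}A_{Pl},\qquad
\beta_{il|P}(A)=\frac{A_{il|P}}{A_{ii|P}},\qquad
\rho_{il|P}(A)=\frac{A_{il|P}}{\sqrt{A_{ii|P}A_{ll|P}}}.
$$

For a population or sample covariance matrix, $\beta_{il|P}$ is the coefficient of $X_i$ in the regression of $X_l$ on $(X_i,X_P)$, and $\rho_{il|P}$ is the partial correlation.

In a linear SEM, $\epsilon_i$ is uncorrelated with $X_{P_i}$, so it is the residual of $X_i$ on $X_{P_i}$. Since $\operatorname{Cov}(\epsilon_i,X_l)=\theta_{il}\sigma_i^2$, we recover the adjustment formula of [9, 11]: for $l\ne i$,

$$
\Sigma_{ii|P_i}=\sigma_i^2,\qquad
\theta_{il}=\begin{cases}0,& l\in P_i,\\ \beta_{il|P_i}(\Sigma),& l\notin P_i.\end{cases} \tag{3}
$$

We write $A\preceq A'$ if $A'-A$ is positive semidefinite.

**Definition 2.1** (Relative error). For positive definite $A$, write $\hat A\approx_\delta A$ if
$$(1+\delta)^{-1}A\preceq\hat A\preceq(1+\delta)A.$$

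This relation is preserved, with the same $\delta$, by inversion, by restriction to a principal submatrix, and by rescaling coordinates. It implies $\pm(\hat A-A)\preceq\delta A$. Conversely, $\pm(\hat A-A)\preceq\eta A$ with $\eta\le1/2$ implies $\hat A\approx_{2\eta}A$.

**Lemma 2.1** (Stability of regression). *Let $\hat A\approx_\delta A$ with $\delta\le1$, let $i,l\notin P$ be distinct, and put $w=(A_{ll|P}/A_{ii|P})^{1/2}$. Then*
$$
|\rho_{il|P}(\hat A)-\rho_{il|P}(A)|\le3\delta,\qquad
|\beta_{il|P}(\hat A)-\beta_{il|P}(A)|\le3w\delta,\qquad
|\beta_{il|P}(A)|\le w .
$$

## 3. Joint interventions with known parent sets

This section is deterministic. Fix a linear SEM and an ordered set $K$ of $k$ intervention nodes that does not contain the response $p$. Put
$$U=K\cup\{p\}\cup\bigcup_{i\in K}P_i .$$
Both estimators of [11] take as input the sets $P_i$, $i\in K$, and an estimate $\hat\Sigma_U$ of $\Sigma_U$. The case $\delta=0$ of the two theorems below says that they return the true effects when given the true covariance matrix.

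### 3.1. Recursive regressions (RRC)

**Definition 3.1** (RRC estimator). Define $\hat\theta^{\{i\}}_{il}=\hat\theta_{il}$ by (3), with $\hat\Sigma$ in place of $\Sigma$. For $|K|\ge2$, choose $j\in K\setminus i$ by a fixed rule and set
$$
\hat\theta^K_{il}=1_{\{l\notin P_i\}}\Big(\hat\theta^{K\setminus j}_{il}-\hat\theta^{K\setminus j}_{ij}\,\hat\theta^{K\setminus i}_{jl}\Big). \tag{4}
$$

**Theorem 3.1** (Soundness and stability of RRC). *Suppose that $\operatorname{Var}(X_l)\ge0$ is partialled out linearly, so that residual variances are the numbers $\Sigma_{ll|P_i}$, and that $\Sigma_{ll|P_i}\le v\sigma_i^2$ for all $i\in K$ and $l\in(K\cup\{p\})\setminus P_i$. There is a constant $C=C(k,v)$ such that $\hat\Sigma_U\approx_\delta\Sigma_U$ with $\delta\le1$ implies*
$$\max_{i\in K}|\hat\theta^K_{ip}-\theta^K_{ip}|\le C\delta.$$

### 3.2. Modified Cholesky decompositions (MCD)

Let $A$ be positive definite, with an index set that contains $j$ and $P=P_j$. Order the indices as $(P,j,\text{rest})$ and write $LAL^T=D$, with $L$ unit lower triangular and $D$ diagonal. Replace the row of $L$ indexed by $j$ with $e_j^T$, and call the result $L'$. One *step* of MCD is the map
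$$\Psi_j(A)=L'^{-1}DL'^{-T},$$
with the indices returned to their original order.

**Definition 3.2** (MCD estimator). For $K=(j_1,\dots,j_k)$, let $\tilde\Sigma=\Psi_{j_k}\circ\dots\circ\Psi_{j_1}(\hat\Sigma_U)$ and
$$\tilde\theta^K_{ip}=1_{\{p\notin P_i\}}\,\tilde\Sigma_{ip}/\tilde\Sigma_{ii}.$$

The Cholesky factors can be eliminated from this definition. Below, $[\,\cdot\,]$ pads a submatrix with zeros to the size of $A$.

**Lemma 3.1** (Closed form of a step). *Put $s=A_{jj|P}$ and $r=e_j-\gamma$, where $\gamma=A_P^{-1}A_{Pj}$ is padded with zeros. Then $A^{-1}\succeq[A_{P\cup j}^{-1}]$ and*
$$
\Psi_j(A)^{-1}=A^{-1}+\frac{e_je_j^T-rr^T}{s}
=A^{-1}-[A_{P\cup j}^{-1}]+[A_P^{-1}]+\frac{e_je_j^T}{s}. \tag{5}
$$
*Moreover, $\Psi_j(\Sigma^J_U)=\Sigma^{J\cup j}_U$ for $J\subset K$ and $j\in K\setminus J$, where $\Sigma_U^J$ is the $U$-block of $\Sigma^J$.*

Each of the four terms on the right of (5) inherits the relative error of $A$. The next lemma controls the subtraction.

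**Lemma 3.2** (Stability of a step). *Suppose that $A_{jj}\le\kappa A_{jj|P}$. Then $\Psi_j(A)\preceq2\kappa A$. If also $\hat A\approx_\delta A$ and $10\kappa\delta\le1$, then $\Psi_j(\hat A)\approx_{10\kappa\delta}\Psi_j(A)$.*

**Theorem 3.2** (Soundness and stability of MCD). *Suppose that $\Sigma_{ll}\le\kappa\sigma_i^2$ for all $i\in K$ and $l\in K\cup\{p\}$. There is a constant $C=C(k,\kappa)$ such that $\hat\Sigma_U\approx_\delta\Sigma_U$ with $C\delta\le1$ implies*
$$\max_{i\in K}|\tilde\theta^K_{ip}-\theta^K_{ip}|\le C\delta.$$

The constants in Theorems 3.1 and 3.2 do not depend on the sizes of the parent sets.

## 4. Estimation when the graph is unknown

### 4.1. The joint-IDA estimators

We observe $n$ independent copies of a Gaussian vector $X$ generated by a linear SEM on an unknown DAG $\mathcal G$. Let $\hat\Sigma$ be the sample covariance matrix. The procedure of [11] is the following.

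1. Run the PC algorithm at level $\alpha$. It declares $X_i$ and $X_l$ dependent given $X_S$ when
$$\sqrt{n-|S|-3}\;\big|\operatorname{artanh}\rho_{il|S}(\hat\Sigma)\big|>\Phi^{-1}(1-\alpha/2).$$
2. In the resulting CPDAG, take the undirected components that meet $K$. Run through all their orientations allowed by (F2), and record the parent sets $(P_i)_{i\in K}$ for each. If the output of step 1 is not a CPDAG, any convention may be used.
3. Apply RRC or MCD to each recorded tuple. This gives multisets $\hat\Theta^K$ and $\tilde\Theta^K$ of vectors in $\mathbb R^k$.

To define the target $\Theta^K$, apply step 2 to the true CPDAG. By (F2), each tuple consists of the parent sets in some $\mathcal G'\in[\mathcal G]$. The law of $X$ factorizes along $\mathcal G'$, so regressing each variable on its parents gives a linear SEM on $\mathcal G'$ with covariance matrix $\Sigma$. The corresponding element of $\Theta^K$ is the vector $(\theta^K_{ip})_{i\in K}$ in this SEM. By Section 3, it is also the output of either method on $\Sigma$ and the tuple, which is the definition used in [11].

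For two multisets of equal size in $\mathbb R^k$, let $\operatorname{dist}$ be the largest absolute difference between corresponding order statistics, maximized over the $k$ coordinates. For multisets of different sizes, put $\operatorname{dist}=\infty$. This is the distance of [11, Definition 6.1].

### 4.2. Consistency in sparse high-dimensional settings

The model may now depend on $n$; we suppress this in most of the notation. Let $q$ be the maximum degree of $\mathcal G$. The assumptions of [11] are as follows, with all constants other than $c_n$ independent of $n$.

- **(A1)** $X$ is Gaussian and faithful to $\mathcal G$.
- **(A2)** $p=O(n^a)$ for some $a\ge0$.
- **(A3)** $q=O(n^{1-b})$ for some $0<b\le1$.
- **(A4)** For $i\ne l$ and $|S|\le q$, every nonzero partial correlation satisfies $c_n\le|\rho_{il|S}(\Sigma)|\le M<1$, where $c_n^{-1}=O(n^d)$ and $0<d<b/2$.

The remaining assumptions are required for every $\mathcal G'\in[\mathcal G]$, with $P_i=P_i(\mathcal G')$.

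- **(A5\*)** $\operatorname{Var}(X_l\mid X_{P_i})\le v^*\operatorname{Var}(X_i\mid X_{P_i})$ for all $i<p$ and $l\le p$.
- **(A5′)** $\lambda_{\max}(\Sigma_U)\le v'\lambda_{\min}(\Sigma_{U\setminus p})$ for all $i,j<p$, where $U=\{i,j,p\}\cup P_i\cup P_j$.

For MCD we need only a consequence of these, which involves no eigenvalues.

- **(A5°)** $\operatorname{Var}(X_l)\le\kappa\operatorname{Var}(X_i\mid X_{P_i})$ for all $i<p$ and $l\le p$.

**Lemma 4.1** (Comparison of assumptions). *Assumptions (A4) and (A5′) imply (A5°), with $\kappa=v'/(1-M^2)$.*

**Theorem 4.1** (Consistency of joint-IDA). *Fix $k\ge1$ and assume (A1)–(A4). Run the PC algorithm at level $\alpha_n=2(1-\Phi(\sqrt n\,c_n/2))$, and put*
$$\xi_n=\sqrt{(q+1)\log n/n}.$$
*Then $\alpha_n\to0$ and $\xi_n\to0$. There is a constant $C$ such that, for all large $n$, the following hold with probability at least $1-2/n$:*

1. *under (A5\*), $\ \max_K\operatorname{dist}(\hat\Theta^K,\Theta^K)\le C\xi_n$;*
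2. *under (A5′), or merely (A5°), $\ \max_K\operatorname{dist}(\tilde\Theta^K,\Theta^K)\le C\xi_n$.*

*The maxima are over all ordered sets $K$ of $k$ nodes in $\{1,\dots,p-1\}$.*

The case $k=2$ contains Theorems 6.1 and 6.2 of [11]. Their Corollary 6.1 follows as well, since the mean and the minimum absolute value of a multiset are 1-Lipschitz for $\operatorname{dist}$. The level $\alpha_n$ is the one used in [5].

## 5. Discussion

We have shown that graph recovery, RRC and MCD are all controlled by the relative error of the small blocks of $\hat\Sigma$. Gaussian sampling theory enters only through the bound on this error. Any other covariance estimate that obeys the same bound can therefore be used instead. The upper bound $M$ in (A4) is needed only for Lemma 4.1.

Our constants grow quickly with $k$, and we have not tried to improve them. As in [5], the level $\alpha_n$ depends on the unknown $c_n$. We have not treated the limit distributions or the nonparanormal extension in [11, Sections 4 and 7].

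## Appendix: Proofs

### A.1. Proof for Section 2

**Proof of Lemma 2.1.** Let $R=(A_{xy|P})_{x,y\in\{i,l\}}$, and define $\hat R$ likewise. By the block inverse formula, $R$ is obtained from $A$ by restricting to $P\cup\{i,l\}$, inverting, restricting to $\{i,l\}$, and inverting again. Hence $\hat R\approx_\delta R$.

Rescale the two coordinates so that $R$ has unit diagonal. This leaves both values of $\rho$ unchanged and divides both values of $\beta$ by $w$, so we may assume $w=1$. We have $\hat R-R=R^{1/2}HR^{1/2}$ with $\|H\|\le\delta$, and therefore $|\hat R_{il}-R_{il}|\le\delta$. At $A$, both $\beta$ and $\rho$ equal $R_{il}\in[-1,1]$. At $\hat A$, each equals $t\hat R_{il}$ for some $t\in[(1+\delta)^{-1},1+\delta]$. The error is at most $t\delta+|t-1|\le3\delta$. ∎

### A.2. Proofs for Section 3

**Proof of Theorem 3.1.** We first check that the true effects satisfy (4). If $l\in P_i$, there is no directed path from $i$ to $l$, and both sides vanish. Otherwise, $\theta^{K\setminus j}_{il}$ sums over the directed paths from $i$ to $l$ that avoid $J=K\setminus\{i,j\}$. Those that also avoid $j$ contribute $\theta^K_{il}$. By acyclicity, the others are exactly the concatenations of a directed path from $i$ to $j$ and one from $j$ to $l$, both avoiding $J$. They contribute $\theta^{K\setminus j}_{ij}\theta^{K\setminus i}_{jl}$, as required.

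Thus $\theta^K_{ip}$ and $\hat\theta^K_{ip}$ are values of one polynomial, taken at the true and at the estimated single effects of nodes in $K$ on nodes in $K\cup\{p\}$. For given $k$, only finitely many polynomials occur. By (3) and Lemma 2.1, each single effect has modulus at most $\sqrt v$ and is estimated to within $3\sqrt v\,\delta$. The claim follows because polynomials are Lipschitz on bounded sets. ∎

**Proof of Lemma 3.1.** Let $\ell_x^T$ be the row of $L$ indexed by $x$. Then
$$A^{-1}=L^TD^{-1}L=\sum_x\ell_x\ell_x^T/D_{xx}.$$
Since $L$ is triangular, the leading blocks of $L$ and $D$ give the decomposition of the corresponding block of $A$. So the terms with $x\in P$ sum to $[A_P^{-1}]$, and those with $x\in P\cup j$ sum to $[A_{P\cup j}^{-1}]\preceq A^{-1}$. The equation $LAL^T=D$ also says that $\ell_j$ is $A$-orthogonal to the earlier rows, which span the coordinates in $P$. Hence $\ell_j=r$ and $D_{jj}=s$. The step replaces the single term $rr^T/s$ by $e_je_j^T/s$, which proves (5).

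In the model cut at $J$, node $j$ keeps its equation. For $A=\Sigma^J$ we therefore have $r=r_j$ and $s=\sigma_j^2$. Comparing (5) with (1) gives $\Psi_j(\Sigma^J)=\Sigma^{J\cup j}$. Finally, (5) shows that the order of the remaining indices is irrelevant, so we may list $U$ first. Triangularity then gives $\Psi_j(A)_U=\Psi_j(A_U)$. ∎

**Proof of Lemma 3.2.** Put $\Omega=\Psi_j(A)^{-1}$ and $\hat\Omega=\Psi_j(\hat A)^{-1}$, and note that $\kappa\ge1$. By Lemma 3.1, $\Omega\succeq[A_P^{-1}]+e_je_j^T/s$. Also $A_{jj}=s+\gamma_P^TA_P\gamma_P$. For every vector $x$, the Cauchy–Schwarz inequality gives
$$
(r^Tx)^2=(x_j-\gamma_P^Tx_P)^2
\le\big(s+\gamma_P^TA_P\gamma_P\big)\Big(\frac{x_j^2}{s}+x_P^TA_P^{-1}x_P\Big)
\le\kappa s\;x^T\Omega x .
$$
By the first form of (5),
$$A^{-1}\preceq\Omega+rr^T/s\preceq2\kappa\,\Omega .$$
Inverting proves the first claim.

The four matrices $A^{-1}$, $[A_{P\cup j}^{-1}]$, $[A_P^{-1}]$ and $e_je_j^T/s$ arise from $A$ by restriction, inversion and padding; for the last one, note that $1/s=(A_{P\cup j}^{-1})_{jj}$. When $A$ is replaced by $\hat A$, each of them therefore changes by at most $\delta$ times itself in the order $\preceq$. Their sum is $\Omega+2[A_{P\cup j}^{-1}]$. Hence
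$$
\pm(\hat\Omega-\Omega)\preceq\delta\big(\Omega+2A^{-1}\big)\preceq5\kappa\delta\,\Omega .
$$
Thus $\hat\Omega\approx_{10\kappa\delta}\Omega$, and inverting proves the second claim. ∎

**Proof of Theorem 3.2.** Let $A^{(t)}$ and $\hat A^{(t)}$ be the results of the first $t$ steps, started at $\Sigma_U$ and $\hat\Sigma_U$. By Lemma 3.1, $A^{(t)}=\Sigma_U^{\{j_1,\dots,j_t\}}$. In particular, $A^{(t-1)}_{jj|P_j}=\sigma_j^2$ for $j=j_t$, by (3). Define
$$\kappa_0=\kappa,\quad \kappa_t=2\kappa_{t-1}^2,\qquad \delta_0=\delta,\quad\delta_t=10\kappa_{t-1}\delta_{t-1}.$$
Then $3\sqrt{\kappa_k}\,\delta_k=C\delta$ for a constant $C=C(k,\kappa)$, and $C\delta\le1$ ensures that all $\delta_t\le1$. Induction on $t$, using Lemma 3.2 with constant $\kappa_{t-1}$, gives
$$
\hat A^{(t)}\approx_{\delta_t}A^{(t)},\qquad A^{(t)}_{ll}\le\kappa_t\sigma_i^2\quad(i\in K,\ l\in K\cup\{p\}).
$$
If $p\in P_i$, the estimate and the effect are both zero. Otherwise, (2) and Lemma 2.1 with $P=\emptyset$ bound their difference by $3\sqrt{\kappa_k}\,\delta_k=C\delta$. ∎

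### A.3. Proofs for Section 4

**Proof of Lemma 4.1.** Given $i<p$ and $l\le p$, choose $j<p$ so that the set $U$ in (A5′) contains $l$. Put $Q=P_i\setminus p$. The residual of $X_i$ on $X_Q$ has a coefficient vector of norm at least one, supported on $U\setminus p$. Therefore
$$
\Sigma_{ll}\le\lambda_{\max}(\Sigma_U)\le v'\lambda_{\min}(\Sigma_{U\setminus p})\le v'\,\Sigma_{ii|Q}.
$$
If $p\notin P_i$, then $Q=P_i$ and we are done. Otherwise
$$\Sigma_{ii|P_i}=\big(1-\rho_{ip|Q}(\Sigma)^2\big)\Sigma_{ii|Q}\ge(1-M^2)\Sigma_{ii|Q}.$$
∎

The only concentration result we need is the following [4, Theorem II.13].

**(F3)** Let $Z$ be an $N\times m$ matrix of independent standard normal variables, with $m\le N$. For $t>0$, with probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ lie within $\sqrt m+t$ of $\sqrt N$.

**Proof of Theorem 4.1.** By (A3) and (A4), $\xi_n=O(n^{-b/2}\sqrt{\log n})$ tends to zero and is $o(c_n)$. Also $\sqrt n\,c_n\to\infty$, so $\alpha_n\to0$.

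*The event.* Rescaling $\hat\Sigma$ changes none of the procedures. We may thus assume that $N\hat\Sigma$ is Wishart with $N$ degrees of freedom, where $N=n-1$ for centered data and $N=n$ otherwise. Let $m=\min\{p,\,k(q+1)+1\}$, which is at most $N$ for large $n$. For each set $T$ of size $m$, the matrix $\Sigma_T^{-1/2}\hat\Sigma_T\Sigma_T^{-1/2}$ is distributed as $Z^TZ/N$.

Apply (F3) with $t=\sqrt{2m\log(np)}$ to each of the at most $p^m$ sets $T$. With probability at least $1-2/n$, all these matrices have their eigenvalues in $[(1-\eta)^2,(1+\eta)^2]$, where $\eta=(\sqrt m+t)/\sqrt N$. By (A2), $\eta=O(\xi_n)$. Put $\delta_n=3\eta$. Once $\eta\le1/10$, this event implies
$$
\hat\Sigma_T\approx_{\delta_n}\Sigma_T\quad\text{for every }T\text{ with }|T|\le k(q+1)+1. \tag{6}
$$
From now on, assume (6) and let $n$ be large.

*The graph.* By Lemma 2.1, every partial correlation with $|S|\le q$ is estimated to within $3\delta_n=o(c_n)$. The test threshold is $\sqrt n\,c_n/2$. If the true partial correlation is zero, the test statistic is at most
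$$\sqrt n\operatorname{artanh}(3\delta_n)=o(\sqrt n\,c_n).$$
If it is nonzero, the statistic is at least
$$\sqrt{n-q-3}\,(c_n-3\delta_n)=(1-o(1))\sqrt n\,c_n.$$
So all tests with $|S|\le q$ are correct. By (F1), the error-free run of the PC algorithm makes no other query. The sample run therefore coincides with it and returns $\mathcal C$.

*The effects.* For every $K$, the estimators and the target are now indexed by the same list of parent tuples. Each tuple comes from some $\mathcal G'\in[\mathcal G]$, which has maximum degree $q$. Hence $|U|\le k(q+1)+1$, and (6) applies to $U$. Apply Section 3 to the SEM on $\mathcal G'$, in which $\sigma_i^2=\operatorname{Var}(X_i\mid X_{P_i})$. Assumption (A5\*) gives the hypothesis of Theorem 3.1. Assumption (A5°), which follows from (A5′) by Lemma 4.1, gives that of Theorem 3.2.

In either case, every estimate is within $C'\delta_n=O(\xi_n)$ of its target, with $C'$ independent of $n$, $K$ and the tuple. Moving each entry of a list by at most a given amount moves each order statistic by at most that amount. This proves both bounds on $\operatorname{dist}$. ∎
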